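# Geometric subspace updates and orthogonal matrix decompositions: arbitrary ranks, and sparse modifications in subquadratic time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $X=UW\in\mathbb R^{n\times p}$, $n\ge p$, where $U$ has orthonormal columns and $W$ has full row rank. For $X$ of full column rank and $a\notin\operatorname{ran}(X)$, Zimmermann found closed formulas for the Grassmann geodesic from $\operatorname{ran}(X)$ to $\operatorname{ran}(X+ab^T)$ and for the updated factors. We extend his theorem to all rank-$k$ modifications of a matrix of any rank, including those that raise or lower the rank. If two auxiliary matrices are carried along, an update takes $\mathcal O(npk)$ operations and one singular value decomposition of order at most $k$.

We then show that a sequence of these updates can be followed without forming the factors. After preprocessing, changing an entry of $X$ or reading an entry of $U$ or $W$ takes $\mathcal O(n^{1.407})$ operations, deterministically and in the worst case. The matrix multiplication bounds of a 2026 preprint lower the exponent to $1.34$. The classical updating methods need order $n^2$ operations when $p$ is proportional to $n$. We also show that the task is at least as hard as maintaining the entries of a matrix inverse. All results concern exact real arithmetic.

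## 1. Introduction

Updating an orthonormal basis for the range of a changing matrix is a classical task of numerical linear algebra [2, 6]. Zimmermann [14, Theorem 4.5] solved it geometrically for $X_{new}=X+ab^T$, where $X\in\mathbb R^{n\times p}$ has full column rank and $a\notin\operatorname{ran}(X)$. His new basis is reached along an explicit geodesic of the Grassmann manifold, and both factors of $X=UW$ change by matrices of rank one. The cost is $\mathcal O(np)$ plus one linear system of order $p$.

This paper strengthens that theorem in two ways. First, the restrictions on $X$ and on the modification are removed. Second, for sparse modifications the same geodesic basis is maintained in subquadratic time. The second result rests on a structural fact: the factors belong to a family of twelve matrices, each of which is updated using only a few columns of the members of that family.

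### 1.1. Main results

Let $X=UW$ have rank $r$, with $U^TU=I_r$. Let $X_{new}=X+AB^T$, where $A\in\mathbb R^{n\times k}$ and $B\in\mathbb R^{p\times k}$. Without loss of generality, $B$ has full column rank.

**The update formula (Theorem 4.1).** If $X_{new}$ also has rank $r$, then $X_{new}=U_{new}W_{new}$ with
$$
U_{new}=U+\sum_{i=1}^{h}\big((\cos\theta_i-1)Uv_i+\sin\theta_i\,q_i\big)v_i^T,\qquad W_{new}=W+CB^T .
$$
Here $h\le k$, all quantities are explicit up to one singular value decomposition (SVD) of order at most $k$, and $\sum_i\theta_iq_iv_i^T$ is the velocity of a shortest geodesic between the two ranges. If the rank changes, the geodesic ends at a nearest $r$-dimensional subspace that contains, or lies in, $\operatorname{ran}(X_{new})$. Basis vectors are then removed or appended.

**The cost of sparse modifications (Theorem 5.3).** Suppose that each modification is confined to $z$ rows and $z$ columns, where $z\le\sqrt n$. After preprocessing, each update and each query for an entry of $U$ or $W$ takes $\mathcal O(z\,n^{\lambda+\varepsilon})$ operations, where $\lambda<1.407$ is defined below and $\varepsilon>0$ is arbitrary. Every update returns the new rank and the principal angles.

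One entry of $X$ can affect every entry of $U$, so a subquadratic method must store $U$ implicitly.

### 1.2. The cost model

We count exact real arithmetic operations, comparisons and square roots. An SVD of order $k$ is charged $\mathcal O(k^3)$. For $k=1$ no SVD is needed. No claim about rounding errors is made.

Let $\mathrm{MM}(a,b,c)$ be the cost of multiplying an $a\times b$ matrix by a $b\times c$ matrix. Let $\omega(\alpha,\beta,\gamma)$ be the exponent of $\mathrm{MM}(n^\alpha,n^\beta,n^\gamma)$, and let $\omega=\omega(1,1,1)$. Put
$$
\begin{aligned}
\lambda&=\min_{1/2\le\alpha\le\beta\le1}\max\{\alpha+\beta,\ \omega(1,\beta,\alpha)-\alpha,\ \omega(1,\beta,1)-\beta\},\\
\lambda_{row}&=\min_{0\le\beta\le1}\max\{1+\beta,\ \omega(1,\beta,1)-\beta\}.
\end{aligned}
$$
These are the exponents of the dynamic matrix inverse algorithms in [5, Theorems 4.1 and 4.2]. They are evaluated there as $\lambda<1.407$ and $\lambda_{row}<1.529$.

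The preprint [11] gives $\omega(1,0.465,1)=2$, $\omega(1,0.709,1)<2.092$ and $\omega<2.258$ in characteristic zero. Combine these bounds with convexity and with $\omega(1,\beta,\alpha)\le1-\beta+\beta\,\omega(1,\alpha/\beta,1)$. At $(\alpha,\beta)=(0.529,0.81)$, the three terms in $\lambda$ are then at most $1.339$, $1.3385$ and $1.3397$. Thus [11] implies $\lambda<1.34$ and, with $\beta=0.509$, also $\lambda_{row}<1.51$. Nothing else in this paper depends on [11].

### 1.3. Notation and preliminaries

We write $St(n,r)=\{U\in\mathbb R^{n\times r}\mid U^TU=I_r\}$. The subspace $[U]=\operatorname{ran}(U)$ is a point of the Grassmann manifold $Gr(n,r)$. The Moore–Penrose inverse of $M$ is $M^+$. Matrices with no rows or no columns are allowed.

The principal angles between $[U]$ and $[\tilde U]$ are the arccosines of the singular values of $U^T\tilde U$. For subspaces of equal dimension, the Riemannian distance is the Euclidean norm of the vector of these angles.

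Let the vectors $v_i\in\mathbb R^r$ be orthonormal, and let the vectors $q_i\in\mathbb R^n$ be orthonormal and orthogonal to $[U]$. By [8, §2.5.1], the geodesic from $[U]$ with velocity $\Delta=\sum_i\theta_iq_iv_i^T$ is $t\mapsto[U(t)]$, where
$$
U(t)=U+\sum_i\big((\cos(t\theta_i)-1)Uv_i+\sin(t\theta_i)q_i\big)v_i^T. \tag{1.1}
$$

## 2. Problem statement and review of known methods

**Objective.** Given $X=UW$ and a sequence of modifications that arrive one at a time, maintain an orthogonal decomposition of the current matrix. Whenever the rank is preserved, the basis should move along a shortest geodesic.

**Review.** The QR update of Daniel, Gragg, Kaufman and Stewart [6] costs $\mathcal O(np)$ per rank-one modification. Brand [2] treats rank-$k$ modifications of the thin SVD by decomposing a matrix of order up to $r+k$. Neither method moves the basis along a geodesic in general. Applying the formula of [14] $k$ times, when its hypotheses hold at each stage, gives a broken geodesic. This does not yield the shortest path or the principal angles between the end points.

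The cost of changing one entry can be reduced to $\mathcal O(p^2)$ by keeping $U$ in product form, a device used in [2]. We know of no earlier method that maintains an orthonormal basis in subquadratic time per entry change when, say, $n=2p$.

## 3. An elementary reduction

This section isolates the part of $\operatorname{ran}(X)$ that a modification can move. It extends the coordinate change of [14, §3] to blocks and to rank-deficient matrices.

**Definition 3.1.** A *state* of $X$ is a tuple $(U,W,Z,\Gamma)$ such that

- $X=UW$ with $U\in St(n,r)$ and $W\in\mathbb R^{r\times p}$;
- $Z\in\mathbb R^{p\times r}$ satisfies $WZ=I_r$;
- $\Gamma\in\mathbb R^{p\times p}$ is symmetric positive semidefinite with $\operatorname{ran}(\Gamma)=\ker(X)$.

One may start with $Z=W^T(WW^T)^{-1}$ and $\Gamma=I-ZW$. If $r=p$, then $Z=W^{-1}$ and $\Gamma=0$. Later states need not have $Z=W^+$, and $\Gamma$ need not remain a projector. Section 5 makes use of this freedom.

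Put $M=B^T\Gamma B$ and $l=\dim\ker(M)\le k$. A vector $t$ lies in $\ker(M)$ exactly when $\Gamma Bt=0$, that is, when $Bt\in\operatorname{ran}(W^T)$. In that case $Bt=W^Tv$ with $v=Z^TBt$, and $v\ne0$ if $t\ne0$. We can therefore choose a basis $T\in\mathbb R^{k\times l}$ of $\ker(M)$ such that
$$
V:=Z^TBT\in St(r,l),\qquad W^TV=BT. \tag{3.1}
$$
Let $m$ be the rank of $(I-UU^T)A$, and write $(I-UU^T)A=QR$ with $Q\in St(n,m)$. Define
$$
K_1=T^T+V^TU^TA,\qquad K=\begin{pmatrix}K_1\\R\end{pmatrix}\in\mathbb R^{(l+m)\times k},\qquad d=\operatorname{rank}(K),
$$
and
$$
\begin{gathered}
\Pi=I-VV^T,\qquad U_0=U\Pi,\qquad L=I-\Gamma BM^+B^T,\\
Z_0=LZ\Pi,\qquad D=\Gamma BM^++LZVT^T-Z_0U^TA .
\end{gathered}
$$
The columns of $(UV,Q)$ are orthonormal, and they are orthogonal to $\operatorname{ran}(U_0)$.

**Lemma 3.2.** *We have*
$$
X_{new}=U_0(W+U^TAB^T)+(UV,Q)KB^T, \tag{3.2}
$$
$$
X_{new}Z_0=U_0,\qquad X_{new}D=(UV,Q)K,\qquad B^TD=I_k. \tag{3.3}
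$$
*Consequently,*
$$
\begin{aligned}
\operatorname{ran}(X_{new})&=\operatorname{ran}(U_0)\oplus(UV,Q)\operatorname{ran}(K),\\
\ker(X_{new})&=\big(\ker(X)\cap\ker(B^T)\big)+D\ker(K),
\end{aligned}
$$
*and $X_{new}$ has rank $r':=r-l+d$.*

*Proof.* By the definition of $K$,
$$
(UV,Q)K=UVT^T+A-U_0U^TA. \tag{3.4}
$$
By (3.1), $U_0W=X-UVT^TB^T$. These two identities give (3.2).

The orthogonal projector onto $\ker(M)$ is $I-MM^+=(T^+)^TT^T$. Hence
$$
B^TLZ=(I-MM^+)B^TZ=(T^+)^TV^T .
$$
It follows that $B^TZ_0=0$ and $B^TD=MM^++(T^+)^TT^T=I$. From $X\Gamma=0$ and $XZ=U$ we obtain $XZ_0=U_0$ and $XD=UVT^T-U_0U^TA$. Together with (3.4), this proves (3.3).

The formula for the range follows from (3.2) and (3.3). In the formula for the kernel, the inclusion $\supseteq$ follows from (3.3). Conversely, let $X_{new}x=0$. The two terms of (3.2) have orthogonal ranges, so $t=B^Tx$ lies in $\ker(K)$. Then $x-Dt$ is annihilated by $X_{new}$ and by $B^T$, and hence by $X$. ∎

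## 4. General geometric rank-$k$ subspace adaptation

We first align the two small subspaces. Let $\Omega=\binom{\Omega_1}{\Omega_2}\in St(l+m,d)$ be a basis of $\operatorname{ran}(K)$, where $\Omega_1\in\mathbb R^{l\times d}$, and put $h=\min(l,d)$. Take a full SVD $\Omega_1=O_1\Sigma O_2^T$. Replace $V$ and $T$ by $VO_1$ and $TO_1$, which replaces $K_1$ by $O_1^TK_1$. Replace $\Omega$ by $\operatorname{diag}(O_1^T,I)\,\Omega\,O_2$.

Section 3 remains valid after this change. Now $\Omega_1$ is a rectangular diagonal matrix with entries $\cos\theta_1,\dots,\cos\theta_h$, where $\theta_i\in[0,\pi/2]$. Since $\Omega_2^T\Omega_2=I-\Omega_1^T\Omega_1$ is diagonal, the columns of
$$
Y:=(UV,Q)\,\Omega\in St(n,d)
$$
have the form
$$
y_i=\cos\theta_i\,Uv_i+\sin\theta_i\,q_i\quad(i\le h),\qquad y_i=q_i\quad(h<i\le d).
$$
Here $v_i$ is the $i$th column of $V$, and $q_i$ is the normalized $i$th column of $Q\Omega_2$. If $\theta_i=0$, that column vanishes and we put $q_i=0$. The non-zero $q_i$ are orthonormal and orthogonal to $[U]$.

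A change of rank is recorded by two matrices $P\in\mathbb R^{r\times r'}$ and $\tilde V\in\mathbb R^{r'\times d}$.

- If $d\ge l$, let $P=(I_r,0)$ and $\tilde V=(P^TV,e_{r+1},\dots,e_{r'})$.
- If $d<l$, let $H$ be a product of at most $l-d$ Householder reflections of $\mathbb R^r$ with $He_{r'+j}=v_{d+j}$ for $1\le j\le l-d$. It is built by reflecting the current image of $e_{r'+j}$ onto $v_{d+j}$, for $j=1,2,\dots$ in turn. Let $P$ consist of the first $r'$ columns of $H$, and let $\tilde V=P^T(v_1,\dots,v_d)$.

In the first case $PP^T=I$. In the second, $P^TP=I$ and $PP^T=I-\sum_{i>d}v_iv_i^T$. In both cases it follows that
$$
\Pi PP^T=\Pi,\qquad \Pi P\tilde V=0,\qquad \tilde V^T\tilde V=I_d,\qquad P^T\Pi P+\tilde V\tilde V^T=I_{r'}. \tag{4.1}
$$

**Theorem 4.1.** *Let $(U,W,Z,\Gamma)$ be a state of a matrix $X$ of any rank $r$. Let $X_{new}=X+AB^T$, where $A$ is arbitrary and $B$ has full column rank $k$. Define*
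$$
U_{new}=U_0P+Y\tilde V^T,\qquad W_{new}=P^TW+CB^T,\qquad C=P^T(U^TA-VK_1)+\tilde V\Omega^TK .
$$

1. *We have $U_{new}\in St(n,r')$, $[U_{new}]=\operatorname{ran}(X_{new})$ and $X_{new}=U_{new}W_{new}$.*
2. *The principal angles between $\operatorname{ran}(X)$ and $\operatorname{ran}(X_{new})$ are $\theta_1,\dots,\theta_h$ and $r-l$ zeros.*
3. *Let $U(t)$ be the curve (1.1) with velocity $\Delta=\sum_{i\le h}\theta_iq_iv_i^T$. Then*
$$
U_{new}=\begin{cases}U(1)&\text{if } r'=r,\\ (U(1),q_{l+1},\dots,q_d)&\text{if } r'>r,\\ U(1)P&\text{if } r'<r.\end{cases}
$$
4. *If $r'\ge r$, then $U_{new}-(U,0)$ has rank $m\le k$. No orthonormal basis of $\operatorname{ran}(X_{new})$ differs from $(U,0)$ by a matrix of smaller rank.*
5. *If $r'=r$ and all $\theta_i<\pi/2$, then $U_{new}$ is the only orthonormal basis of $\operatorname{ran}(X_{new})$ for which $U^TU_{new}$ is symmetric positive definite.*

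*Proof.* (1) Since $U_0^TY=0$, (4.1) gives $U_{new}^TU_{new}=P^T\Pi P+\tilde V\tilde V^T=I$. By Lemma 3.2, the columns of $U_{new}$ lie in $\operatorname{ran}(X_{new})$, which has dimension $r'$. They are therefore a basis. By (3.2),
$$
U_{new}^TX_{new}=P^T\Pi(W+U^TAB^T)+\tilde V\Omega^TKB^T .
$$
The right side equals $W_{new}$ because $V^T(W+U^TAB^T)=K_1B^T$.

(2) The two ranges are the orthogonal sums $\operatorname{ran}(U_0)\oplus[UV]$ and $\operatorname{ran}(U_0)\oplus[Y]$, and $(UV)^TY=\Omega_1$.

(3) By (1.1),
$$
U(1)=U_0+\sum_{i\le h}y_iv_i^T+\sum_{h<i\le l}Uv_iv_i^T .
$$
If $d\ge l$, the last sum is empty. If $d<l$, it vanishes on multiplication by $P$. The claim now follows from the definitions of $P$ and $\tilde V$.

(4) We have
$$
U_{new}-(U,0)=(y_1-Uv_1,\dots,y_l-Uv_l,y_{l+1},\dots,y_d)\,\tilde V^T .
$$
A column of the first factor vanishes whenever the same column of $\Omega_2$ does. The columns of $\Omega_2$ are mutually orthogonal and span $\operatorname{ran}(R)=\mathbb R^m$, so exactly $m$ of them are non-zero. The rank is thus at most $m$. For any basis $\tilde U$ of $\operatorname{ran}(X_{new})$, the matrix $(I-UU^T)(\tilde U-(U,0))$ has the same range as $(I-UU^T)X_{new}=QRB^T$. This range has dimension $m$, which proves the lower bound.

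(5) The matrix $U^TU_{new}=\Pi+\sum_i\cos\theta_i\,v_iv_i^T$ is symmetric positive definite. Any other orthonormal basis is $U_{new}O$ with $O$ orthogonal. If $U^TU_{new}O$ is also symmetric positive definite, uniqueness of the polar decomposition gives $O=I$. ∎

For $k=1$, $r=p$ and $a\notin\operatorname{ran}(X)$, we have $l=m=d=1$ and
$$
\tan\theta_1=\frac{\|(I-UU^T)a\|\,\|W^{-T}b\|}{|1+a^TUW^{-T}b|}.
$$
Theorem 4.1 then reduces to [14, Theorem 4.5]. For general $k$, a singular value problem of order $k$ is unavoidable. Indeed, for $X=\binom{I_k}{0}$, $A=\binom{0}{R}$ and $B=I_k$, the numbers $\tan\theta_i$ are the singular values of the arbitrary square matrix $R$.

### Subspace distance

**Corollary 4.2.** *Among the $r$-dimensional subspaces that contain or lie in $\operatorname{ran}(X_{new})$, the subspace $[U(1)]$ is nearest to $[U]$. Its distance from $[U]$ is $(\sum_{i\le h}\theta_i^2)^{1/2}$, and $[U(t)]$, $0\le t\le1$, is a shortest geodesic.*

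*Proof.* The singular values of $U^TU(1)$ are the numbers $\cos\theta_i$ and ones. So the distance is $(\sum_i\theta_i^2)^{1/2}=\|\Delta\|_F$, which is the length of the geodesic.

Let $\tilde U\in St(n,r)$. If $[\tilde U]\subseteq[U_{new}]$, then $\sigma_i(U^T\tilde U)\le\sigma_i(U^TU_{new})$ for $i\le r$. If $[\tilde U]\supseteq[U_{new}]$, then $\sigma_i((I-UU^T)\tilde U)\ge\sigma_i((I-UU^T)U_{new})$ for $i\le r'$. These singular values are cosines of principal angles in the first case and sines in the second. In both cases, Theorem 4.1(2) gives $\operatorname{dist}([U],[\tilde U])^2\ge\sum_i\theta_i^2$. ∎

### Recovering the state

**Lemma 4.3.** *Put*
$$
\hat Z=DK^+\Omega,\qquad Z_{new}=Z_0P+\hat Z\tilde V^T,\qquad \Gamma_{new}=L\Gamma+D(I-K^+K)D^T .
$$
*Then $(U_{new},W_{new},Z_{new},\Gamma_{new})$ is a state of $X_{new}$. Moreover,*
$$
\begin{aligned}
U_{new}U_{new}^T&=UU^T-(UV)(UV)^T+YY^T,\\
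Z_{new}U_{new}^T&=L\big(ZU^T-(ZV)(UV)^T\big)+\hat ZY^T,\\
Z_{new}Z_{new}^T&=L\big(ZZ^T-(ZV)(ZV)^T\big)L^T+\hat Z\hat Z^T .
\end{aligned} \tag{4.2}
$$

*Proof.* By (3.3), $X_{new}\hat Z=(UV,Q)KK^+\Omega=Y$. Hence $X_{new}Z_{new}=U_{new}$, and so $W_{new}Z_{new}=I$.

Next, $L\Gamma=\Gamma^{1/2}J\,\Gamma^{1/2}$, where $J=I-\Gamma^{1/2}BM^+B^T\Gamma^{1/2}$ is the orthogonal projector onto $\ker(B^T\Gamma^{1/2})$. Thus $L\Gamma$ is positive semidefinite with range
$$
\Gamma^{1/2}\ker(B^T\Gamma^{1/2})=\ker(X)\cap\ker(B^T).
$$
The second term of $\Gamma_{new}$ is positive semidefinite with range $D\ker(K)$. The range of a sum of positive semidefinite matrices is the sum of their ranges, which is $\ker(X_{new})$ by Lemma 3.2.

Finally, (4.2) follows by multiplying out and using the first three identities in (4.1). ∎

### Computational complexity

The new state is formed from products of matrices of size at most $n\times p$ with $\mathcal O(k)$ vectors, and from corrections of rank $\mathcal O(k)$. The matrix $P$ is applied through its reflections. An explicit update therefore takes $\mathcal O(npk)$ operations for all $n\ge p$. The only SVD is that of $\Omega_1$, since the small pseudoinverses and bases can be found by elimination and Gram–Schmidt.

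## 5. Sparse modifications in subquadratic time

### A family that is closed under updates

Pad $U,W,Z,\Gamma$ with zeros to size $n\times n$, and pad all vectors to length $n$. Let $N_1,\dots,N_{12}$ be the matrices
$$
I,\quad U,\quad U^T,\quad W,\quad W^T,\quad Z,\quad Z^T,\quad \Gamma,\quad UU^T,\quad ZU^T,\quad UZ^T,\quad ZZ^T .
$$
Let $E$ have the columns $e_j$ with $\max(0,r-k)<j\le\min(p,r+k)$. Put
$$
F=(A,B,E),\qquad G=(N_1F,\dots,N_{12}F).
$$

**Lemma 5.1.** *The update of Section 4 has the form*
$$
N_{i,new}=N_i+GC_iG^T,\qquad i=1,\dots,12.
$$
*The matrices $C_i$, the rank $r'$ and the angles $\theta_j$ can be computed in $\mathcal O(k^3)$ operations from $r$ and the twelve small matrices $F^TN_iF$.*

*Proof.* Call a matrix of order $\mathcal O(k)$ *known* if it can be computed from these data in $\mathcal O(k^3)$ operations. Call a matrix *available* if it equals $G$ times a known matrix. If $Y_1$ is available, then $F^TY_1$ is known, because $F^TG$ is known. It suffices to write each difference $N_{i,new}-N_i$ as a sum of boundedly many products $Y_1Y_2^T$ of available matrices.

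*The small matrices.* The matrix $M=B^T\Gamma B$ is known. So is $T$, which is a basis of $\ker(M)$ that is orthonormal with respect to $B^TZZ^TB$. The identities
$$
V^TU^TA=T^T(B^TZU^TA),\qquad R^TR=A^TA-A^TUU^TA
$$
give $K_1$ and a valid choice of $R$, with $Q=(A-UU^TA)R^+$. Hence $K$, $\Omega$, $r'$ and the angles are known.

*The long vectors.* The matrices $\Gamma B$, $Q$, $UV=UZ^TBT$ and $ZV=ZZ^TBT$ are available, and hence so is $Y$. If $Y_1$ is available, then so is $LY_1=Y_1-\Gamma BM^+(B^TY_1)$. Since
$$
Z_0U^TA=L\big(ZU^TA-ZV(V^TU^TA)\big),
$$
the matrices $D$ and $\hat Z$ are available.

*The coordinate change.* Put $\Phi=(U^TA,Z^TB,E)$. The matrices $\Phi$, $U\Phi$ and $Z\Phi$ are available, and $\Phi^T\Phi$ is known. Both $V$ and $E$ equal $\Phi$ times a known matrix.

If $r'\ge r$, put $\hat P=I_n$. Otherwise put
$$
\hat P=\operatorname{diag}(H,I_{n-r})\Big(I_n-\sum_{r'<j\le r}e_je_j^T\Big).
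$$
On matrices whose columns beyond the $r$th vanish, right multiplication by $\hat P$ agrees with right multiplication by the padded $P$. The reflection vectors of $H$ are linear combinations of the columns of $(V,E)$, with coefficients determined by the known Gram matrix of $(V,E)$. Accumulating the reflections at a cost of $\mathcal O(k^2)$ each, we obtain
$$
\hat P=I+(V,E)\,C'\,(V,E)^T,\qquad (I-VV^T)\hat P=I+\Phi C''\Phi^T
$$
with known $C'$ and $C''$. It follows that $\tilde V$ and the matrix $C$ of Theorem 4.1 equal $\Phi$ times known matrices.

*The differences.* We now have
$$
\begin{aligned}
U_{new}-U&=(U\Phi)C''\Phi^T+Y\tilde V^T,\\
W_{new}-W&=(V,E)\,C'^T\,(BT,\,W^TE)^T+CB^T,\\
Z_{new}-Z&=-\Gamma BM^+(Z^TB)^T+(LZ\Phi)C''\Phi^T+\hat Z\tilde V^T,\\
\Gamma_{new}-\Gamma&=-\Gamma BM^+(\Gamma B)^T+D(I-K^+K)D^T .
\end{aligned}
$$
The second line uses $W^TV=BT$. All four right sides have the required form. For $UU^T$, $ZU^T$ and $ZZ^T$, use (4.2) together with
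$$
LN-N=-\Gamma BM^+(N^TB)^T,\qquad LNL^T-LN=-(LNB)M^+(\Gamma B)^T,
$$
where $N$ is a member of the family. The remaining members are constant or are transposes of those treated. ∎

If $A$ and $B$ are sparse, then $G$ is built from a few columns of the $N_i$, and the coefficients depend on a few entries. The next lemma evaluates such recurrences lazily. Its two time scales are adapted from the dynamic inverse algorithm of van den Brand, Nanongkai and Saranurak [5]. Our recurrence couples several matrices and is not given as the update of an inverse, so a full proof is supplied in Appendix A.

**Lemma 5.2.** *Let $N_1^{(0)},\dots,N_c^{(0)}$ be given square matrices of the same order $\mathcal O(n)$, where $c$ is constant. In step $s$, a list $S_s$ of $\zeta$ indices and matrices $C_{s,i}$ are supplied, and*
$$
N_i^{(s)}=N_i^{(s-1)}+G_sC_{s,i}G_s^T,\qquad G_s=\big(N_1^{(s-1)}[:,S_s],\dots,N_c^{(s-1)}[:,S_s]\big).
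$$
*Let $\mu$ divide $\nu$, with $\zeta\nu=\mathcal O(n)$. Then each step, and each query for a $\zeta\times\zeta$ submatrix of a current $N_i$, can be carried out in*
$$
\mathcal O\Big(\zeta^3\mu\nu+\frac{\mathrm{MM}(n,\zeta\nu,\zeta\mu)}{\mu}+\frac{\mathrm{MM}(n,\zeta\nu,n)}{\nu}\Big) \tag{5.1}
$$
*operations in the worst case. If $\mu=1$ and $\zeta$ is bounded, a whole row or column can be read in $\mathcal O(n\nu)$ operations.*

### The subquadratic update

We allow sparsity with respect to a fixed *dictionary*. This is a matrix $\Xi$ with $n$ rows and $\mathcal O(n)$ columns, whose first $n$ columns form $I_n$. A modification is *$z$-sparse* if it is supplied as $\Xi[:,\mathcal I]\,\Psi\,\Xi[:,\mathcal J]^T$, where $|\mathcal I|,|\mathcal J|\le z$ and the columns of $\Xi[:,\mathcal J]$ vanish beyond coordinate $p$. For $\Xi=I_n$, this is an arbitrary change of a $z\times z$ submatrix.

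**Theorem 5.3.** *Fix $\varepsilon>0$. Let $X=UW\in\mathbb R^{n\times p}$ be given, where $n\ge p$, $U\in St(n,r)$ and $r=\operatorname{rank}(X)$. Let a dictionary and an integer $1\le z\le\sqrt n$ be given. After $\mathcal O(n^{\omega+\varepsilon})$ operations of preprocessing, the decomposition produced by successive applications of Theorem 4.1 can be maintained deterministically under any sequence of $z$-sparse modifications. The rank may change at any step. The following bounds hold in the worst case.*

1. *Each update takes $\mathcal O(z\,n^{\lambda+\varepsilon})$ operations. It returns the new rank and the principal angles between the old and new ranges. Any $z\times z$ submatrix of $U$, $W$ or $UU^T$ can be read at the same cost.*
2. *Alternatively, for bounded $z$, each update takes $\mathcal O(n^{\lambda_{row}+\varepsilon})$ operations and also returns the vectors $v_i$, $Uv_i$, $q_i$ of the geodesic. Any row or column of $U$, $W$ or $UU^T$ can be read at the same cost.*

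*Proof.* Compute an initial state and the twelve matrices $\Xi^TN_i\Xi$. This takes a bounded number of matrix products and one inversion of a positive definite matrix.

Given a modification, let $S$ list $\mathcal I$, $\mathcal J$ and the coordinates $j$ with $\max(0,r-z)<j\le\min(p,r+z)$. Pad $S$ to length $\zeta=4z$, and query the submatrices $(\Xi^TN_i\Xi)[S,S]$.

Since $N_1=I$, these submatrices contain the Gram matrix of $\Xi[:,\mathcal J]$. Use it to select a maximal independent set $B$ of these columns and to write the modification as $AB^T$. Then $k\le z$, and $F=\Xi[:,S]\hat F$ for a small matrix $\hat F$ found in $\mathcal O(z^3)$ operations. The queried submatrices thus give all $F^TN_iF$, and Lemma 5.1 gives the rank, the angles and the $C_i$.

Multiply the identity of Lemma 5.1 by $\Xi^T$ on the left and by $\Xi$ on the right. Since $\Xi^TN_iF=(\Xi^TN_i\Xi)[:,S]\,\hat F$, the result is a step of the kind treated in Lemma 5.2. Each $N_i$ is the leading $n\times n$ block of $\Xi^TN_i\Xi$, so that lemma also answers the queries.

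For part 1, let $\alpha,\beta$ attain the minimum in the definition of $\lambda$. Take $\mu=\lceil n^\alpha/z\rceil$ and $\nu=\mu\lceil n^{\beta-\alpha}\rceil$. Since $z\le n^\alpha$, we have $\zeta\mu=\Theta(n^\alpha)$ and $\zeta\nu=\Theta(n^\beta)$. Then (5.1) is $\mathcal O(z\,n^{\lambda+\varepsilon})$, and its first term absorbs the $\mathcal O(z^3)$ work above.

For part 2, take $\mu=1$ and $\nu=\lceil n^\beta\rceil$, where $\beta$ attains $\lambda_{row}$. The proof of Lemma 5.1 expresses $v_i$, $Uv_i$ and $q_i$ as known combinations of the columns of $G$. They are therefore obtained from boundedly many column queries made before the step. ∎

The dictionary may be dense. In particular, the theorem covers arbitrary rank-one modifications whose vectors come, in any order, from a list of $\mathcal O(n)$ vectors known in advance.

For entry changes, the bound $\mathcal O(np)$ is improved polynomially for all shapes $n\ge p$.

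**Corollary 5.4.** *After preprocessing, changing an entry of $X$ or reading an entry of $U$ or $W$ takes $\mathcal O(\min\{p^2,n^{1.407}\})\subseteq\mathcal O((np)^{0.83})$ operations.*

*Proof.* For the bound $\mathcal O(p^2)$, store only $X,W,Z,\Gamma$ and use $U=XZ$. The new $W,Z,\Gamma$ depend on $U$ and $a$ only through $U^Ta=Z^T(X^Ta)$ and $\|a\|^2-\|U^Ta\|^2$. These cost $\mathcal O(p^2)$ when $a$ has one non-zero entry. The other bound is Theorem 5.3. Finally,
$$
\min\{p^2,n^{1.407}\}\le(p^2)^{0.413}(n^{1.407})^{0.587}\le(np)^{0.83}.\qquad ∎
$$

### Comparison with dynamic matrix inversion

**Proposition 5.5.** *Suppose that the basis $U$ of Theorem 4.1 can be maintained for $(p+1)\times p$ matrices of full column rank, with entry updates and entry queries at cost $\tau$. Then the inverse of a $p\times p$ matrix that stays regular can be maintained with entry updates and entry queries at cost $\mathcal O(\tau)$.*

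*Proof.* Let $\hat X$ be the square matrix. Take $X=\binom{\hat X}{0}$ and $U=\binom{I_p}{0}$. A change of $\hat X$ has $m=0$, so it leaves $U$ fixed by Theorem 4.1(4).

To find $(\hat X^{-1})_{ji}$, set entry $(p+1,j)$ of $X$ to one. Write $\hat X^{-T}e_j=\tan\theta\cdot v$ with $\|v\|=1$ and $0<\theta<\pi/2$. Then $K=(\cot\theta,1)^T$ and
$$
U_{new}=U+\big((\cos\theta-1)Uv+\sin\theta\,e_{p+1}\big)v^T .
$$
Two queries give
$$
x=(U_{new})_{p+1,i}=\sin\theta\,(e_i^Tv),\qquad y=1-(U_{new})_{ii}=(1-\cos\theta)(e_i^Tv)^2 .
$$
The required entry is $x/\cos\theta$. It vanishes if $x=0$. Otherwise $x^2/y=1+\cos\theta$, and the entry equals $xy/(x^2-y)$.

Now reset entry $(p+1,j)$ to zero. Since $U_{new}^TU$ is symmetric positive definite, Theorem 4.1(5) shows that the basis returns to $U$. ∎

## 6. Relation to existing work

**Subspace geometry.** The geodesic between two given subspaces is classical [8], and the basis in Theorem 4.1(5) is the image of $U$ under the direct rotation of Davis and Kahan [7]. The distance between subspaces of different dimensions in Corollary 4.2, with its nearest-point interpretation, is due to Ye and Lim [13]. As in [14], the contribution of Theorem 4.1 is to obtain these objects from the modification, before the new subspace is known.

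Lemma 4.3 is related to Meyer's formulas for the pseudoinverse of a modified matrix [10]. A reduction to order $k$ also occurs for square roots of low-rank perturbations of the identity [9].

**Dynamic algebraic algorithms.** Sankowski [12] and van den Brand, Nanongkai and Saranurak [5] maintain inverses in subquadratic time by batching updates. Van den Brand [3] extends this to formulas built from sums, products and inverses, which include the projector $X(X^TX)^{-1}X^T$. An orthonormal basis is not such a formula, since already $x/\|x\|$ is not rational in $x$. Van den Brand, Kumar and Zhang [4] maintain the rank and a basis chosen among the columns of the matrix, with randomized rank-sensitive bounds. That basis is not orthonormal.

Lemma 5.1 is what makes batching applicable to the geodesic basis, and it does so through changes of rank without randomization.

**Lower bounds.** By Proposition 5.5, an exponent below $\lambda$ for our problem would improve on the inverse algorithm of [5]. We do not claim that $\lambda$ is optimal. The conjectures behind the matching lower bounds in [5] have recently been refuted in some parameter ranges [1, 15].

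## Appendix A. Proof of Lemma 5.2

At time $t$ we keep two earlier times $t_0\le t_1\le t$, initially zero, with $t-t_1\le2\mu$ and $t_1-t_0\le2\nu$. We store

- the matrices $N_i^{(t_0)}$;
- the matrices $G_s$ for $t_0<s\le t_1$;
- the lists $S_s$ and the matrices $C_{s,i}$ for $t_0<s\le t$;
- the small blocks $G_\sigma[S_s,:]$ for $t_1<\sigma<s\le t$.

For $t_0\le t'\le t$ and index lists $\mathcal I,\mathcal J$, the recurrence gives
$$
N_i^{(t')}[\mathcal I,\mathcal J]=N_i^{(t_0)}[\mathcal I,\mathcal J]+\sum_{t_0<s\le t'}G_s[\mathcal I,:]\,C_{s,i}\,G_s[\mathcal J,:]^T. \tag{A.1}
$$
For $t_1<s\le t$ and $t_0<\sigma<s$, define the block rows
$$
\hat G_s=\big(N_i^{(t_1)}[:,S_s]\big)_{i\le c},\qquad \Lambda_{\sigma s}=\big(C_{\sigma,i}\,G_\sigma[S_s,:]^T\big)_{i\le c}.
$$
Each $\Lambda_{\sigma s}$ is obtained from stored data in $\mathcal O(\zeta^3)$ operations, and
$$
G_s=\hat G_s+\sum_{t_1<\sigma<s}G_\sigma\Lambda_{\sigma s}. \tag{A.2}
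$$

*Queries and steps.* Let $\mathcal I$ be a list of $\zeta$ indices. Equation (A.1) with $t'=t_1$ gives all $\hat G_s[\mathcal I,:]$, $t_1<s\le t$, in $\mathcal O(\zeta^3\mu\nu)$ operations. Forward substitution in (A.2) then gives all $G_s[\mathcal I,:]$ in $\mathcal O(\zeta^3\mu^2)$ operations.

A query is answered by doing this for both $\mathcal I$ and $\mathcal J$ and applying (A.1) with $t'=t$. For a new step, the choice $\mathcal I=S_{t+1}$ gives the blocks that must be stored. If $\mu=1$ and $\zeta$ is bounded, each entry costs $\mathcal O(\nu)$, so a row or column costs $\mathcal O(n\nu)$.

*Advancing $t_1$.* When $t=t_1+\mu$, we start to compute the full matrices $G_s$ for $t_1<s\le t_1+\mu$. By (A.1),
$$
\hat G_s=\big(N_i^{(t_0)}[:,S_s]\big)_{i\le c}+\sum_{t_0<\sigma\le t_1}G_\sigma\Lambda_{\sigma s}.
$$
Forming the blocks $\Lambda_{\sigma s}$ costs $\mathcal O(\zeta^3\mu\nu)$. The sums for all $s$ together are one matrix product of cost $\mathcal O(\mathrm{MM}(n,\zeta\nu,\zeta\mu))$.

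By (A.2), $(G_s)_s=(\hat G_s)_s(I-\Lambda)^{-1}$, where $\Lambda$ is the strictly block upper triangular matrix with blocks $\Lambda_{\sigma s}$, $t_1<\sigma<s\le t_1+\mu$. The inverse costs $\mathcal O(\zeta^3\mu^3)$, and the last product is covered by the bound for the previous one.

We spread this work evenly over the next $\mu$ steps and then increase $t_1$ by $\mu$. At that moment $t=t_1+\mu$ holds again. Since $\mu\le\nu$, the work per step is within the first two terms of (5.1).

*Advancing $t_0$.* When $t_1=t_0+\nu$, we start to compute, in separate storage,
$$
N_i^{(t_0+\nu)}=N_i^{(t_0)}+\mathbf G\,\operatorname{diag}(C_{s,i})_s\,\mathbf G^T,\qquad \mathbf G=(G_s)_{t_0<s\le t_0+\nu}.
$$
This costs $\mathcal O(\mathrm{MM}(n,\zeta\nu,n))$. We spread it over the next $\nu$ steps, during which $t_1$ grows by $\nu$, and then increase $t_0$ by $\nu$. This gives the third term of (5.1).

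Both computations start and end at multiples of $\mu$, and neither alters stored data while it runs. The stored data therefore remain valid for queries, and the bounds on $t-t_1$ and $t_1-t_0$ hold throughout. ∎
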